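# THE SIMULATION COST OF SOLVING A MARKOV DECISION PROCESS WITH LIPSCHITZ DENSITIES AT ONE STATE IS $\varepsilon^{-2}\log^{\Theta(d)}(1/\varepsilon)$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study discounted MDPs with finitely many actions and states in $[0,1]^d$. The transition density is bounded and Lipschitz in the current state. It is unknown, but can be simulated from any state. We give an asynchronous value iteration algorithm that estimates the optimal action values at a given state to accuracy $\varepsilon$ with $O(\varepsilon^{-2}\log^{d+7}(1/\varepsilon))$ simulator calls, without any condition on the gaps between actions. The leading term is polynomial in the effective horizon, with a degree independent of $d$. We also prove that, for every discount factor of at least $1/2$, any algorithm needs $\Omega(\varepsilon^{-2}\log^{\lceil d/4\rceil}(1/\varepsilon))$ calls in the worst case. Thus, in each fixed dimension, the Monte Carlo rate is attainable up to logarithms, and the best possible power of the logarithm is of order $d$.

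## 1 INTRODUCTION

A simulator makes it easy to evaluate a fixed policy in a discounted Markov decision process (MDP). Averaging simulated returns gives accuracy $\varepsilon$ at a cost of order $\varepsilon^{-2}$, whatever the dimension $d$ of the state space. Optimization is harder, because the Bellman equation places a maximum inside every expectation. A basic question in simulation-based control is how much more it has to cost.

One approach is to approximate the value function everywhere. Deterministic methods for doing so suffer from the curse of dimensionality (Chow and Tsitsiklis 1989). For Lipschitz transition densities, the random grid of Rust (1997) has cost of order $\varepsilon^{-4}$, but it must evaluate the density; see Bray (2022) for the scope of that result in high dimension. Yang et al. (2020) consider Lipschitz densities that can only be simulated. Their asynchronous value iteration shares Bellman backups between nearby states through shrinking balls and interpolation. They state a consistency theorem without a rate, and leave open how to choose the sampled states that enter the approximator. Hu et al. (2024) give a Q-learning version. Nearest neighbor methods have the rate $\tilde O(\varepsilon^{-(d+2)})$, which is optimal for learning the whole function (Shah and Xie 2018; Zhao and Lai 2023).

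A controller, however, needs action values only at the state it occupies. Sparse sampling computes them at a quasi-polynomial cost in $1/\varepsilon$ that does not depend on the state space (Kearns et al. 2002). Beck et al. (2023) obtain a polynomial cost by multilevel recursion, with a degree depending on the discount factor and the number of actions; Meunier et al. (2025) treat regularized problems. Grill et al. (2016) reach the exponent 2 when near ties between actions are sufficiently rare. Lipschitz dynamics alone are not enough for this exponent. If transitions are only nonexpansive in the Wasserstein distance, the logarithm of the cost is of order $\min\{d,H\}\log(H/\varepsilon)$, where $H$ is the effective horizon (Belomestny 2026). The effect of transition noise on planning is also studied in the preprint arXiv:2612.32437.

In this paper, we determine the cost at one state under the model assumptions of Yang et al. (2020), up to a constant factor in the exponent of the logarithm. With the other problem parameters fixed and a discount factor of at least $1/2$, the minimax number $N(\varepsilon)$ of simulator calls satisfies, for small $\varepsilon$,

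$$K^{-1}\varepsilon^{-2}\log^{\lceil d/4\rceil}(1/\varepsilon)\le N(\varepsilon)\le K\varepsilon^{-2}\log^{d+7}(1/\varepsilon).$$

To our knowledge, neither a bound of order $\varepsilon^{-2}$ up to logarithms nor an unavoidable logarithmic factor has previously been published for this class. The upper bound also gives an $\varepsilon$-optimal policy whose decisions each cost $\tilde O(\varepsilon^{-2})$ calls.

The algorithm writes the value function as a sum of decreasing corrections. The one-step expectation of a small correction varies slowly with the state, so it can be shared within a cell. Moreover, a small correction needs to be computed only on a small random subset of the cells. Together, these facts reduce the depth of nested simulation to about $d/2$, independently of $\varepsilon$ and the horizon. Telescoping across accuracies is due to Heinrich (1998) and Giles (2008), and was applied to Bellman equations by Beck et al. (2023). We also borrow the random subset from Rust (1997) and the halving of errors around a reference value from Sidford et al. (2018). The lower bound compares mixtures of models, as Lepski et al. (1999) do for nonsmooth functionals, and nests about $d/4$ such comparisons.

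Section 2 formulates the problem. Section 3 presents the algorithm and proves the upper bound. Section 4 constructs the examples that give the lower bound, and Section 5 concludes.

## 2 PROBLEM SETTING

Let $(S,A,p,R,\beta)$ be an MDP with a known Borel state space $S\subset[0,1]^d$, a finite action set $A$, a transition density $p(y|s,a)$, a measurable reward $R(s,a)\in[0,1]$, and a discount factor $\beta\in(0,1)$. Put $H=1/(1-\beta)$, and write $Pf(s,a)=\int f(y)p(y|s,a)\,dy$. The optimal value functions are the bounded solution of

$$Q^*=R+\beta PV^*,\qquad V^*(s)=\max_a Q^*(s,a),$$

and they take values in $[0,H]$.

A *call* at a chosen pair $(s,a)$ returns $R(s,a)$ and an independent draw from $p(\cdot|s,a)$. The density cannot be evaluated. Given $s_0\in S$ and $\varepsilon>0$, we wish to estimate $Q^*(s_0,\cdot)$, and hence $V^*(s_0)$, to within $\varepsilon$ with probability at least $3/4$. Calls may be chosen adaptively, and the cost is their number. We use $\|\cdot\|$ for the maximum norm of a vector or a function.

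## 3 ALGORITHM DESCRIPTION AND COMPLEXITY ANALYSIS

Fix $\varepsilon\in(0,1/2]$ and an integer $B\ge1$, which bounds the depth of nesting. Let $C$ and $K_p$ be the constants in Assumptions 1 and 2 below, and define

$$L=\lceil\log_2(4H/\varepsilon)\rceil,\quad T=\lceil3H\rceil,\quad r=\lceil L/B\rceil,\quad \ell=\ln(K_pH/\varepsilon),$$

$$\delta_k=2^{-k}H,\qquad \eta_k=\frac{\delta_k}{16H},\qquad j(k)=\max\{k-r,0\}.$$

Note that $\varepsilon/8<\delta_L\le\varepsilon/4$. In this section, $K$ denotes a constant that depends only on $d,B,|A|,C$ and may change from line to line. The constant $K_0$ is fixed, sufficiently large, and depends on the same quantities.

### 3.1 Algorithm Description

Partition $[0,1]^d$ into $M=n^d$ congruent cubic cells, where $n=\lceil2^{r+5}K_pH\rceil$. Let $c(s)$ be the cell containing $s$, and fix a representative $s_c\in S$ in each cell $c$ that meets $S$. Cells that miss $S$ are never used. Set

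$$\lambda=K_0H^2\ell^3,\qquad q_k=\min\{1,\lambda4^{L-k}/M\}.$$

The algorithm has $L$ epochs of $T$ sweeps each. For sweep $t$ of epoch $k$, draw a set $\Gamma_{k,t}$ that contains each cell independently with probability $q_k$. These sets are mutually independent, and they stay fixed throughout the run.

Each sweep produces a table $W_{k,t}$ and a randomized procedure $V_{k,t}(s)$ for estimating $V^*(s)$. We write $U_k=V_{k,T}$ for the last procedure of epoch $k$, and put $U_0=0$ and $V_{k,0}=U_{k-1}$. Every invocation of a procedure uses fresh simulations together with the stored tables. There are three ingredients.

The first is a *thinned correction*. For $1\le t\le T$, draw $y\sim p(\cdot|s,a)$ and return

$$D_{k,t}(s,a)=\begin{cases}\big(V_{k,t}(y)-U_{k-1}(y)\big)/q_k,& c(y)\in\Gamma_{k,t},\\ 0,&\text{otherwise.}\end{cases}\tag{1}$$

In the second case, no procedure is invoked. Let $\hat D_{k,t}(s,a;\sigma)$ be the average of $\lceil32C\delta_k^2/(q_k\sigma^2)\rceil$ independent copies of (1), and put $\hat D_{k,0}=0$.

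The second is the table, which holds the corrections from the last $r$ epochs. The entry $W_{k,t}(c,a)$ is the median of $2\lceil K_0\ell\rceil+1$ independent copies of

$$\beta\sum_{j(k)<i<k}\hat D_{i,T}\Big(s_c,a;\frac{\eta_k}{2\sqrt L}\Big)+\beta\hat D_{k,t-1}\Big(s_c,a;\frac{\eta_k}{2\sqrt L}\Big).\tag{2}$$

The third is the backup. It simulates the older corrections at $s$ itself and reads the recent ones from the table:

$$\hat Q_{k,t}(s,a)=R(s,a)+\beta\sum_{1\le i\le j(k)}\hat D_{i,T}\Big(s,a;\frac{\sigma_{k,t}}{\sqrt{L|A|}}\Big)+W_{k,t}(c(s),a),\qquad V_{k,t}(s)=\max_a\hat Q_{k,t}(s,a).\tag{3}$$

Here $\sigma_{k,t}=\eta_k$ for $t<T$, and $\sigma_{k,T}=\delta_k/2$. Only the cheaper procedure with $t=T$ is used in later epochs. This keeps factors of $H$ from accumulating through the nesting.

**Algorithm 1** Thinned Asynchronous Value Iteration

**Input:** a state $s_0$, an accuracy $\varepsilon$, and a depth $B$.

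1. Draw all the sets $\Gamma_{k,t}$.
2. For $k=1,\dots,L$ and $t=1,\dots,T$, in this order, compute and store $W_{k,t}(c,a)$ for every action $a$ and every *active* cell $c$:
   - if $t<T$, the active cells are those in $\Gamma_{k,t}$;
   - if $t=T$, they are $c(s_0)$, those in $\Gamma_{k,T}$, and, when $k<L$, those in $\Gamma_{k+1,1},\dots,\Gamma_{k+1,T}$.
3. Return $\hat Q_{L,T}(s_0,\cdot)$.

By (1), a procedure is invoked only at states whose table entries have already been stored. Thus the algorithm is well defined, although its late sweeps may update only a small fraction of the cells.

### 3.2 Complexity Result

We make two assumptions on the transition density, with known constants $C,K_p\ge1$.

**Assumption 1** For all $y,s,a$, we have $p(y|s,a)\le C$.

**Assumption 2** For all $s,s',a$, we have $\int|p(y|s,a)-p(y|s',a)|\,dy\le K_p\|s-s'\|$.

After rescaling states and rewards, these conditions follow from Assumptions 1 and 2 of Yang et al. (2020), because a continuous density on a compact set is bounded. We need neither positivity of the density nor continuity of the reward.

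**Theorem 1** Under Assumptions 1 and 2, Algorithm 1 can be stopped after at most

$$K\ell^{\,2B+5}\Big[H^9\varepsilon^{-2}+H^7(K_pH)^d(H/\varepsilon)^{d/B}\Big]\tag{4}$$

calls so that, with probability at least $3/4$, its output satisfies $\max_a|\hat Q_{L,T}(s_0,a)-Q^*(s_0,a)|\le\varepsilon$.

For $B=\lfloor d/2\rfloor+1$ we have $d/B<2$ and $2B+5\le d+7$. The second term in (4) is then of lower order as $\varepsilon\to0$, and the cost is $O(\varepsilon^{-2}\log^{d+7}(1/\varepsilon))$.

*Proof.* For the analysis, suppose that every table is filled in at every cell, with independent simulations for different entries. This does not change the law of the output, and it defines every procedure on all of $S$. Reveal the random objects in the order

$$W_{1,1},\ \Gamma_{1,1},\ W_{1,2},\ \Gamma_{1,2},\ \dots,\ W_{L,T},\ \Gamma_{L,T}.$$

The procedure $V_{k,t}$ depends only on objects revealed before $\Gamma_{k,t}$, so $\Gamma_{k,t}$ is independent of it.

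In Steps 1 and 2, $\mathsf E$ averages over the fresh simulations of an invocation, with the revealed objects fixed. Put

$$v_{k,t}=\mathsf EV_{k,t},\qquad u_k=\mathsf EU_k,\qquad e_{k,t}=\sup_s\big(\mathsf E|V_{k,t}(s)-V^*(s)|^2\big)^{1/2}.$$

The quantities $L$, $\ln T$ and $\ln M$ are all at most $K\ell$.

*Step 1: thinning.* If $q_k<1$, then $|\Gamma_{k,t}|$ is binomial with mean at least $\lambda$. By Chernoff's bound, with probability at least $0.99$,

$$|\Gamma_{k,t}|\le2q_kM\quad\text{for all }k,t.\tag{5}$$

By Assumption 1, a transition from any pair lands in a set of this size with probability at most $2Cq_k$.

Suppose that $e_{k,t}$ and $e_{k,0}$ are at most $2\delta_k$. Then $V_{k,t}(y)-U_{k-1}(y)$ has second moment at most $16\delta_k^2$. If $\Gamma_{k,t}$ obeys the size bound in (5), it follows that

$$\mathsf ED_{k,t}(s,a)^2\le32C\delta_k^2/q_k,\qquad \operatorname{Var}\hat D_{k,t}(s,a;\sigma)\le\sigma^2.\tag{6}$$

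We claim that, except with conditional probability $0.01/(LT)$ over $\Gamma_{k,t}$,

$$\big\|\mathsf ED_{k,t}-P(v_{k,t}-u_{k-1})\big\|\le\tau:=\eta_L/L.\tag{7}$$

There is nothing to prove if $q_k=1$. Otherwise let $f=v_{k,t}-u_{k-1}$, so that $\|f\|\le4\delta_k$. At $(s,a)$, the difference in (7) is

$$\sum_c\Big(\frac{I\{c\in\Gamma_{k,t}\}}{q_k}-1\Big)f_c,\qquad f_c=\int_cf(y)p(y|s,a)\,dy.$$

We have $|f_c|\le4C\delta_k/M$ and $\sum_c|f_c|\le4\delta_k$. The summands are independent and centered, and are bounded by $4C\delta_k/(q_kM)$. Their total variance is at most $16C\delta_k^2/(q_kM)$. Since $\tau\le\delta_k$, Bernstein's inequality bounds the probability that the sum exceeds $\tau/2$ in absolute value by

$$2\exp\Big(-\frac{\tau^2q_kM}{K\delta_k^2}\Big)\le2\exp\Big(-\frac{\lambda}{KH^2L^2}\Big)\le2e^{-K_0\ell/K},$$

where $K$ does not depend on $K_0$.

By Assumption 2 and $1/q_k\le M$, the sum is Lipschitz in $s$ with constant $4K_pHM$. It is therefore enough to control it on a net of $S$ with mesh $\tau/(8K_pHM)$. Such a net has at most $e^{K\ell}$ points. A union bound over the net and the actions proves (7) when $K_0$ is large.

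*Step 2: accuracy.* We show by induction that

$$e_{k,t}\le2\delta_k\quad(0\le t<T),\qquad e_{k,T}\le\delta_k.\tag{8}$$

The bound on $e_{k,0}$ follows from the previous epoch, or from $\|V^*\|\le H$ when $k=1$. Consider sweep $(k,t)$, and suppose that (6)–(8) hold for all earlier sweeps. Write $j=j(k)$.

The sum (2) has at most $L$ independent terms, so its variance is at most $\eta_k^2/4$. It is thus within $\eta_k$ of its mean with probability at least $3/4$. By Hoeffding's inequality for the medians and a union bound, all entries of $W_{k,t}$ are within $\eta_k$ of the means of (2), except with probability $0.01/(LT)$. Assume that this holds.

At most $L$ corrections occur in (2) and (3) together. By (7), their total bias is at most $L\tau\le\eta_k$. Telescoping gives

$$\Big|\mathsf E\hat Q_{k,t}(s,a)-R(s,a)-\beta Pu_j(s,a)-\beta P(v_{k,t-1}-u_j)(s_{c(s)},a)\Big|\le2\eta_k.$$

The function in the last term is small:

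$$\|v_{k,t-1}-u_j\|\le2\delta_k+\delta_j\le2^{r+1}\delta_k.$$

By Assumption 2, replacing $s_{c(s)}$ with $s$ changes that term by at most $2^{r+1}\delta_kK_p/n\le\eta_k$. Hence

$$\|\mathsf E\hat Q_{k,t}-Q^*\|\le\beta\|v_{k,t-1}-V^*\|+3\eta_k\le\beta e_{k,t-1}+3\eta_k.$$

By (6), each coordinate of (3) has variance at most $\sigma_{k,t}^2/|A|$. Therefore

$$e_{k,t}\le\sup_s\Big(\mathsf E\max_a|\hat Q_{k,t}(s,a)-Q^*(s,a)|^2\Big)^{1/2}\le\beta e_{k,t-1}+3\eta_k+\sigma_{k,t}.\tag{9}$$

For $t<T$, iterating (9) and using $4H\eta_k=\delta_k/4$ gives

$$e_{k,t}\le2\beta^t\delta_k+(1-\beta^t)\delta_k/4\le2\delta_k.$$

For $t=T$, we have $\beta^T\le e^{-3}<1/8$. The right side of (9) is then at most $2\beta^T\delta_k+\delta_k/4+\delta_k/2\le\delta_k$. This proves (8), and Step 1 now applies to $\Gamma_{k,t}$.

Summing the probabilities of a first failure, the induction reaches $(L,T)$ with probability at least $0.97$. In that case, (9), the bound $\delta_L\le\varepsilon/4$ and Markov's inequality show that the output has error at most $\varepsilon$ with conditional probability at least $15/16$.

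*Step 3: cost.* Fix sets satisfying (5). Let $\operatorname{cost}(X)$ be the supremum, over its arguments, of the expected number of calls made by one invocation of $X$. This does not depend on the values in the tables. Every use of $\hat D_{k,t}(\cdot\,;\sigma)$ has $\sigma\le\delta_k$, so rounding its sample size costs only a constant factor. Thus

$$\operatorname{cost}\big(\hat D_{k,t}(\cdot\,;\sigma)\big)\le\frac{K\delta_k^2}{\sigma^2}\Big(\frac1{q_k}+\operatorname{cost}(V_{k,t})+\operatorname{cost}(U_{k-1})\Big).\tag{10}$$

Define

$$G=H^2+M\varepsilon^2,\qquad \kappa_0=0,\qquad \kappa_k=\max_{1\le i\le k}\delta_i^2\big(1/q_i+\operatorname{cost}(U_i)\big).$$

The choice of $q_i$ gives $\delta_i^2/q_i\le G$. By (10), $\hat D_{i,T}(\cdot\,;\sigma)$ costs at most $K\kappa_i/\sigma^2$. It follows from (3) that

$$\operatorname{cost}(V_{k,t})\le K\big(G+L^2\kappa_{j(k)}\big)/\sigma_{k,t}^2.$$

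Taking $t=T$ yields $\kappa_k\le K(G+L^2\kappa_{j(k)})$. At most $B$ applications of $j$ take $k\le L$ to zero. Consequently, with $\kappa=GL^{2B-2}$,

$$\kappa_L\le K\kappa,\qquad \operatorname{cost}(V_{k,t})\le K\kappa/\sigma_{k,t}^2\le KH^2\kappa/\delta_k^2.$$

Using (10) again, one copy of (2) costs at most $K(L^2+LH^2)\kappa/\eta_k^2$. A table entry of epoch $k$ therefore costs at most $K\ell^3H^4\kappa/\delta_k^2$.

By (5), the number of entries actually computed in epoch $k$ is at most

$$K(Tq_kM+1)\le KH^3\ell^3\delta_k^2/\delta_L^2.$$

The powers of $\delta_k$ cancel in the product. Summing over the epochs and including the final backup, the expected cost is at most

$$KH^7\ell^7\kappa/\varepsilon^2\le KH^7\ell^{\,2B+5}\big(H^2\varepsilon^{-2}+M\big).$$

Finally, $M\le K(K_pH)^d(H/\varepsilon)^{d/B}$. Stopping at 100 times the bound on the expected cost adds at most $0.01$ to the failure probability, whose total is less than $1/4$. □

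**Corollary 1** Under Assumptions 1 and 2, with $d,A,C,K_p,\beta$ fixed, there is a stationary randomized policy $\pi$ such that $\|V^*-V^\pi\|\le\varepsilon$ and each decision requires $O(\varepsilon^{-2}\log^{d+8}(1/\varepsilon))$ calls.

*Proof.* At the current state, run Algorithm 1 independently $O(\ln(H/\varepsilon))$ times with accuracy $\varepsilon/(4H)$ and $B=\lfloor d/2\rfloor+1$. Act greedily with respect to the coordinatewise medians. These are all accurate except with probability $\varepsilon/(2H^2)$. The chosen action $a$ thus satisfies $\mathsf E[V^*(s)-Q^*(s,a)]\le\varepsilon/H$. Since $V^*-V^\pi$ is the expected discounted sum of these gaps along a trajectory, it is at most $\varepsilon$. □

## 4 LOWER BOUND EXAMPLES

We now show that a power of the logarithm proportional to $d$ is necessary. Let $\mathcal M_d$ be the class of two-action MDPs on $[0,1]^d$ whose reward is 1-Lipschitz with values in $[0,1]$, and whose density is continuous and satisfies

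$$1/2\le p(y|s,a)\le3/2,\qquad |p(y|s,a)-p(y|s',a)|\le\|s-s'\|.$$

These models satisfy our assumptions with $C=3/2$ and $K_p=1$. They also satisfy Assumptions 1 and 2 of Yang et al. (2020). In this section, constants depend only on $d$.

**Theorem 2** For every $d\ge1$ there are $K,\varepsilon_0>0$ with the following property. Let $\beta\in[1/2,1)$ and $0<\varepsilon\le\varepsilon_0H$. Suppose that an algorithm makes at most $N$ calls and estimates $V^*(0)$ to within $\varepsilon$, with probability at least $3/4$, for every model in $\mathcal M_d$ with discount factor $\beta$. Then

$$N\ge K^{-1}H^2\varepsilon^{-2}\ln^{\lceil d/4\rceil}(H/\varepsilon).$$

This holds even if the reward function is known.

The examples have $J=\lceil d/4\rceil$ layers of hidden parameters. Each layer contains near ties on logarithmically many scales, and contributes one logarithm to the cost.

### 4.1 A Layered Example

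Let $w=1/(J+1)$, and choose cubes $S_0,\dots,S_J\subset[0,1]^d$ of side $w$ with disjoint interiors. Divide $S_j$ into $n_j^d$ congruent cells, called *layer* $j$. On each cell, let $\psi$ be twice the distance to the cell boundary divided by the side length. Set $\psi=0$ elsewhere. Then $0\le\psi\le1$ and $\psi(0)=0$, and $\psi$ is $(2n_j/w)$-Lipschitz on $S_j$. The averages $m_1$ of $\psi$ and $m_2$ of $\psi^2$ over a cell depend only on $d$.

Let $\zeta>0$ be small; it will be of order $\varepsilon/H$. Set

$$m=\Big\lfloor\frac{\log_2(1/\zeta)}{4d(J+3)}\Big\rfloor,\qquad n_0=2,\qquad n_J=8^m.$$

For $1\le j<J$, let $n_j$ be the smallest multiple of $4m$ that is at least $\zeta^{-(4+2/d)/d}$. Define amplitudes by

$$a_0=1,\qquad a_J=2\zeta,\qquad a_{j-1}=2^{m+1}n_ja_j/w\quad(2\le j\le J).$$

For small $\zeta$,

$$2^ma_j/a_{j-1}\le w/(2n_j)\qquad(1\le j\le J).\tag{11}$$

Only $j=1$ needs checking. Since $4(J-1)\le d-1$, we have $(J-1)(4+2/d)/d\le1-1/(2d)$. Hence

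$$2^{m+1}n_1a_1/w\le K\zeta\,2^{(J+3)m}\zeta^{-1+1/(2d)}\le K\zeta^{1/(4d)}\le1.$$

Each cell carries a *mark* $\theta$, and $\theta(s)$ denotes the mark of the cell containing $s$. Let $\nu_0$ be uniform on $\{-1,1\}$, and put $\phi_0(\theta)=\theta$. For $j\ge1$, define

$$\nu_j(0)=\frac12,\qquad \nu_j(\pm2^ka_j)=\frac1{4m}\quad(0\le k<m),$$

$$\phi_j(\theta)=\frac1{|\theta|}\quad(\theta\ne0),\qquad \phi_j(0)=-\frac1m\sum_{k=0}^{m-1}\frac1{2^ka_j}.$$

Then $|\phi_j|\le1/a_j$ and $\mathsf E_{\nu_j}\phi_j=0$. Also, $\mathsf E_{\nu_j}[\phi_j(\theta)\theta^+]$ equals $1/2$ for $j=0$ and $1/4$ for $j\ge1$.

The marks are assigned independently across layers, as follows.

- In layer 0, they are fixed and known, with half of each sign.
- In layers $1,\dots,J-1$, they have exactly the frequencies $\nu_j$ and are arranged uniformly at random.
- In layer $J$, they are independent with law $(1+h\zeta\phi_J)\nu_J$. The hypothesis $h\in\{0,1\}$ is unknown.

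Both actions earn $(w/4)\psi(s)\theta(s)^+$ on $S_0$ and zero elsewhere. The transition density equals one, except that

$$p(y|s,1)=1+\psi(s)\theta(s)\,\psi(y)\phi_{j-1}(\theta(y))\qquad(s\in S_j,\ y\in S_{j-1},\ 1\le j\le J).\tag{12}$$

The exact frequencies make (12) integrate to one. By (11), and because $\psi$ vanishes on cell boundaries, every such model belongs to $\mathcal M_d$.

Let $\bar V=\int V^*$. We claim that $V^*=\beta\bar V$ outside the cubes, and that

$$V^*(s)=\beta\bar V+\gamma_j\psi(s)\theta(s)^+\qquad(s\in S_j),$$

where $\gamma_0=w/4$ and $\gamma_j=\beta w^dm_2\,\mathsf E_{\nu_{j-1}}[\phi_{j-1}(\theta)\theta^+]\,\gamma_{j-1}$. This is immediate outside $S_1,\dots,S_J$, where both actions have uniform transitions. On $S_j$ with $j\ge1$, we have $Q^*(s,0)=\beta\bar V$. Substituting the formula for layer $j-1$ in (12) gives $Q^*(s,1)-Q^*(s,0)=\gamma_j\psi(s)\theta(s)$, which proves the claim by induction.

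Integrating the formula and solving for $\bar V$, we obtain

$$V^*(0)=v_0+bH\Theta,\qquad b=\beta\gamma_Jw^dm_1.\tag{13}$$

Here $\Theta$ is the average of $\theta^+$ over layer $J$, and $v_0$ depends neither on $h$ nor on the realized marks. For $\beta\ge1/2$, we have $K^{-1}\le b\le K$.

### 4.2 Information in a Tree of Simulations

Consider the following idealized experiment. *Expanding* a node of layer $j\ge1$ with mark $\theta$ creates a new child in layer $j-1$. The child's mark is drawn independently from $(1+\theta\phi_{j-1})\nu_{j-1}$. Only marks in layer 0 are visible. A *strategy* makes a bounded number of adaptively chosen expansions, and may use independent randomness.

**Lemma 1** Let a node $u$ of layer $j$ have a mark with law $\nu_j$, and let any strategy explore the tree rooted at $u$. Let $Z_u$ be the posterior mean of $\phi_j(\theta_u)$, and let $N_u$ be the number of layer-0 nodes observed in the tree, counting $u$ itself if $j=0$. There is an absolute constant $K_1$ such that

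$$\mathsf EZ_u^2\le(K_1/m)^j\,\mathsf EN_u.$$

*Proof.* For $j=0$, both sides equal one. Let $j\ge1$, and write $\mathsf P_\theta$ for the law of the observations given $\theta_u=\theta$. All constants in this proof are absolute.

Under $\mathsf P_0$, the children of $u$ have marks with law $\nu_{j-1}$, and their subtrees are independent. Let $Z_i(n)$ be the posterior mean under $\mathsf P_0$ of $\phi_{j-1}$ at the $i$th child after $n$ expansions, taken to be zero before that child is created. Changing the mark of $u$ to $\theta$ multiplies the prior of each child by $1+\theta\phi_{j-1}$. The likelihood ratio of $\mathsf P_\theta$ to $\mathsf P_0$ is therefore

$$\Lambda_\theta(n)=\prod_i\big(1+\theta Z_i(n)\big).$$

By (11), $|\theta Z_i(n)|\le1/2$. We omit $n$ when referring to the final time. Put

$$X(n)=\sum_iZ_i(n),\qquad Y(n)=\sum_iZ_i(n)^2,\qquad \Xi=\max_n\{X(n)^2+Y(n)\}.$$

The $Z_i$ are martingales under $\mathsf P_0$. Each expansion changes at most one of them, and its index is chosen beforehand. They are thus orthogonal, so $\mathsf E_0X^2=\mathsf E_0Y$. Doob's inequality, applied to $X$ and to each $Z_i$, gives $\mathsf E_0\Xi\le8\mathsf E_0Y$.

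The induction hypothesis applies to each child, with the other subtrees serving as independent randomness. Since $\nu_j(0)=1/2$, we get

$$\mathsf E_0\Xi\le8(K_1/m)^{j-1}\mathsf E_0N_u\le16(K_1/m)^{j-1}\mathsf EN_u.\tag{14}$$

Write $\theta_k=2^ka_j$ and $f_k=(\Lambda_{\theta_k}+\Lambda_{-\theta_k})/2-1$, so that $f_k\ge-1$. The unconditional law of the observations has density

$$\Lambda=\frac1{2m}\sum_k(2+f_k)$$

with respect to $\mathsf P_0$. Because $\phi_j$ is centered, Bayes' formula gives $Z_u=(2m\Lambda)^{-1}\sum_kf_k/\theta_k$. By the Cauchy–Schwarz inequality,

$$\mathsf EZ_u^2=\mathsf E_0[\Lambda Z_u^2]\le\frac1{2m}\sum_k\theta_k^{-2}\,\mathsf E_0\frac{f_k^2}{2+f_k}.\tag{15}$$

We bound each expectation on two events. On $\{\theta_k^2\Xi\le1\}$, the inequality $|\ln(1+x)-x|\le x^2$ for $|x|\le1/2$ gives

$$\big|\ln\Lambda_{\pm\theta_k}\mp\theta_kX\big|\le\theta_k^2Y.$$

The first-order terms cancel in $f_k$. Thus $|f_k|\le K\theta_k^2\Xi$, and $f_k^2/(2+f_k)\le K\theta_k^4\Xi^2$.

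On $\{\theta_k^2\Xi>1\}$, stop at the first $n$ for which $\theta_k^2(X(n)^2+Y(n))>1$. One step earlier, both likelihood ratios were at most $e$. A step multiplies each by at most 3. Using $f_k^2/(2+f_k)\le2+f_k$ and optional stopping for the likelihood ratios, this event contributes at most $(1+3e)\mathsf P_0(\theta_k^2\Xi>1)$.

Together, these bounds show that the sum in (15) is at most

$$K\,\mathsf E_0\sum_k\min\{\theta_k^{-2},\theta_k^2\Xi^2\}\le K\,\mathsf E_0\Xi.$$

The last inequality sums two geometric series, split at $\theta_k^2\Xi=1$. In particular, its constant does not grow with the number $m$ of scales. Combining it with (14) and (15) completes the induction, for $K_1$ large enough. □

### 4.3 Proof of Theorem 2

Take $\zeta=32\varepsilon/(bH)$, which is small when $\varepsilon_0$ is small. We will show that $N\ge K^{-1}m^J\zeta^{-2}$. This is the required bound, since $m$ is of order $\ln(H/\varepsilon)$. We may assume that $N\le m^J\zeta^{-2}$.

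*From estimation to testing.* The means of $\Theta$ under the two hypotheses differ by $\zeta/4$. Under either hypothesis, its standard deviation is at most

$$2^ma_J\,8^{-m/2}=2^{1-m/2}\zeta.$$

For small $\zeta$, it is therefore within $\zeta/16$ of its mean with probability at least $0.99$. By (13), the resulting ranges of $V^*(0)$ are separated by $bH\zeta/8=4\varepsilon$. The algorithm thus determines $h$ with error probability at most $0.26$ under each hypothesis. The two laws of its observations must have total variation distance at least $0.48$.

*From calls to expansions.* In the actual model, expanding a cell of layer $j$ with mark $\theta$ will mean drawing a cell $c$ of layer $j-1$ with probability $(1+\theta\phi_{j-1}(\theta_c))/n_{j-1}^d$.

A call at $(s,1)$ with $s\in S_j$ and $j\ge1$ can be generated with at most one expansion. First draw $y$ uniformly from $[0,1]^d$. If $y\in S_{j-1}$, then with probability $\psi(s)\psi(y)$ expand the cell of $s$ and move $y$ to the same position in the returned cell. The result has density (12). All other calls return uniform points, and the rewards are known. It suffices to consider algorithms that make at most $N$ expansions.

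*From cells to trees.* Call a cell *touched* once it has been expanded or returned by an expansion. At most $2N$ cells are touched. The likelihood of the history involves only their marks. Given that history and those marks, the remaining marks in each layer $1\le j<J$ are still arranged uniformly. This has three consequences for such a layer.

- An untouched cell selected by the algorithm has a mark whose law is within $KN/n_j^d$ of $\nu_j$ in total variation.
- An expansion returns a touched cell with probability at most $3N/n_j^d$.
- Otherwise it returns a uniformly chosen untouched cell. Its mark is independent of its name and has a law within $KN/n_j^d$ of $(1+\theta\phi_j)\nu_j$, where $\theta$ is the mark of the expanded cell.

Under either hypothesis, we can therefore couple the run step by step with the experiment of Section 4.2. The coupling fails with probability at most

$$KN^2\zeta^{4+2/d}\le Km^{2J}\zeta^{2/d},$$

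which is less than $0.01$ for small $\zeta$. When $J=1$, the two experiments coincide.

In the idealized experiment, the cells of layer $J$ are roots of independent trees. Untouched cells of lower layers selected by the algorithm are roots of further independent trees, whose laws do not depend on $h$. The two laws of the observations in this experiment have total variation distance at least $0.46$.

*The information bound.* Let $Z_u$ be the posterior mean of $\phi_J(\theta_u)$ under $h=0$, for each cell $u$ of layer $J$. It has mean zero, and $|\zeta Z_u|\le1/2$. The likelihood ratio of $h=1$ to $h=0$ is $\prod_u(1+\zeta Z_u)$. Taking expectations under $h=0$, the Kullback–Leibler divergence is

$$-\mathsf E\sum_u\ln(1+\zeta Z_u)\le\zeta^2\sum_u\mathsf EZ_u^2\le\zeta^2(K_1/m)^JN,$$

by Lemma 1 and $\sum_uN_u\le N$. Pinsker's inequality shows that this divergence is at least $2(0.46)^2$. Hence $N\ge K^{-1}m^J\zeta^{-2}$. □

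## 5 CONCLUSIONS

For finite-action discounted MDPs with bounded Lipschitz densities in fixed dimension, computing optimal action values at one state costs the same as Monte Carlo evaluation, up to logarithmic factors in the accuracy. The algorithm achieves this by sharing only recent corrections between nearby states, and by computing each correction on only a random subset of cells. The lower bound shows that the exact rate $\varepsilon^{-2}$ is out of reach even in dimension one, and that the power of the logarithm must grow linearly with $d$.

The exact power, which lies between $\lceil d/4\rceil$ and $d+7$, remains open. So does the optimal dependence on the horizon. Our algorithm restarts the simulator at chosen states and its constants grow rapidly with $d$, so the result concerns asymptotic simulation cost and does not apply to learning from a single trajectory without restarts.
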